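# The budget threshold for continuous maximum capacity path interdiction with several destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tayyebi, Mitra, and Sefair solve the continuous maximum capacity path interdiction problem in strongly polynomial time for one origin and one destination. We determine how far this result extends when the origin serves destinations with $k$ different demand rates and the interdictor minimizes the largest ratio of path capacity to rate. With two rates, approximation within any constant factor is already NP-hard. Assuming the Unique Games Conjecture, this remains true on directed networks, for every fixed $k\ge2$, even if the algorithm may multiply the budget by any constant below an explicit number $\gamma_k>\ln k-1$. The bound is asymptotically sharp: a randomized polynomial-time algorithm reaches the optimal value at an expected cost of at most $\ln k+\ln\ln k+O(1)$ times the budget. If every arc has a reverse arc with the same capacity and cost, an expected budget factor of $4+\varepsilon$ suffices for all $k$.

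*Keywords:* Networks, Maximum capacity path, Network interdiction, Integrality gap, Hardness of approximation

## 1. Introduction

A path in a capacitated network can carry no more than its weakest arc. Finding a path for which this amount is largest is the maximum capacity path problem (Pollack, 1960). In the continuous maximum capacity path interdiction problem (CMCPIP) of Tayyebi, Mitra, & Sefair (2022), an interdictor first spends a budget on lowering arc capacities at linear cost, and a user then selects a best remaining path. Those authors show that an optimal attack lies on a single cut, and they find one in strongly polynomial time.

Their main illustration is a wireless sensor network in which one sensor communicates with a base station. A base station normally serves many devices, and a bandwidth that is ample for a thermometer is useless for a camera. In this paper, each destination therefore has a demand rate, and the interdictor minimizes the largest ratio of available path capacity to rate. If all rates are equal, merging the destinations recovers CMCPIP. The relevant parameter is thus the number $k$ of distinct rates.

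For $k=2$, we show that it is NP-hard to approximate the optimal value within any constant factor. We then ask how much extra budget an efficient interdictor needs in order to compete with an optimal one. Define

$$
\gamma_k=\left(\int_0^1\prod_{i=2}^k\Big(1-\frac yi\Big)\,dy\right)^{-1},\qquad \rho_1=1,\qquad \rho_{k+1}=\frac{\rho_k}{1-e^{-\rho_k}}. \tag{1}
$$

Our main result (Theorem 5) assumes the Unique Games Conjecture (UGC). It states that, for fixed $k\ge2$, constant-factor approximation remains NP-hard when the budget is multiplied by any constant below $\gamma_k$. Conversely, a randomized algorithm attains the optimal value at an expected cost of at most $\rho_k+\varepsilon$ times the budget (Theorem 2). We prove that

$$
\gamma_k>\ln k-1\qquad\text{and}\qquad\rho_k\le\ln k+\ln\ln k+O(1),
$$

so under UGC the budget threshold is $(1+o(1))\ln k$. Table 1 lists the first values.

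**Table 1.** Lower and upper bounds on the budget factor, rounded to three decimals.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_k$ | 1 | 1.333 | 1.565 | 1.745 | 1.894 |
| $\rho_k$ | 1 | 1.582 | 1.991 | 2.306 | 2.561 |

The lower bound comes from an explicit family of acyclic networks, which also gives an unconditional integrality gap (Theorem 4). Asymmetry is essential. On symmetric networks, such as the random networks in the experiments of Tayyebi et al. (2022), an expected budget factor of $4+\varepsilon$ suffices for every $k$ (Theorem 3).

Section 2 discusses related work, and Section 3 states the problem. Section 4 replaces cuts by node labelings and treats two rates. Section 5 gives the algorithms. Section 6 constructs the gap example, and Section 7 converts it into a hardness result. Section 8 lists the remaining questions.

## 2. Literature review

Three lines of research are related to our problem.

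- **Widest path interdiction.** Andersson (2008) considers arc deletions with a budget at each node, and Mohammadi & Tayyebi (2019) consider fixed attack costs. Both works have a single destination.
- **Cuts with ordered terminals.** The linear cut problem asks for a cheapest arc set meeting every path from a terminal to a lower-ranked one. It is NP-hard for three terminals (Erbacher, Jaeger, Talele, & Teutsch, 2014), where the best factor under UGC is $\sqrt2$ (Bérczi, Chandrasekaran, Király, & Madan, 2018). Chekuri & Madan (2017) study the closely related triangle-cast problem. Linear cut embeds in our problem (Remark 1). Our example uses many capacity levels inside the network, and we make no claim about linear cut itself.
- **Priority network design.** Here terminals must be connected, rather than separated, at different service levels. Gholami & Hajiaghayi (2026) obtain a tight logarithmic integrality gap in undirected graphs.

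We also borrow several techniques. Our first rounding procedure combines truncated exponential distributions (Bartal, 1996) with independent thresholds (Sharma & Vondrák, 2014). The relaxation for symmetric networks adapts that of Kleinberg & Tardos (2002). The conversion of an integrality gap into Unique Games hardness follows Manokaran, Naor, Raghavendra, & Schwartz (2008) and Ene, Vondrák, & Wu (2013); see also Lee (2017) for directed cut and interdiction problems. We prove the version that we need using Friedgut's theorem, in the manner of Chawla, Krauthgamer, Kumar, Rabani, & Sivakumar (2006).

The nearest predecessor of this paper is Tayyebi et al. (2022), which settles $k=1$. We know of no earlier study of unequal rates. The best lower bound that we can extract from the works above is $\sqrt2$. It is stronger than $\gamma_2$, and weaker than $\gamma_k$ for every $k\ge3$.

## 3. Problem definition and formulation

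Let $G=(V,A)$ be a directed network with origin $s$. Arc $e$ has capacity $c_e$, and lowering it costs $w_e$ per unit. The budget is $W$. The destinations form classes $T_1,\dots,T_k\subseteq V\setminus\{s\}$ with rates $r_1<\dots<r_k$. All data are positive integers. We allow parallel arcs, which can be removed by subdivision. The network is *symmetric* if its arcs form opposite pairs with equal capacity and equal unit cost.

An *attack* is a vector $\mathbf d$ with $0\le d_e\le c_e$, and its *cost* is $\sum_e w_ed_e$. Let $\kappa_{\mathbf d}(v)$ be the maximum of $\min_{e\in P}(c_e-d_e)$ over all $sv$-paths $P$. We set $\kappa_{\mathbf d}(s)=\infty$, and $\kappa_{\mathbf d}(v)=0$ if $v$ is unreachable. The interdictor solves

$$
z^*=\min\Big\{\max_{1\le j\le k}\ \max_{t\in T_j}\frac{\kappa_{\mathbf d}(t)}{r_j}\ :\ \sum_{e\in A}w_ed_e\le W,\ \ \mathbf 0\le\mathbf d\le\mathbf c\Big\}. \tag{2}
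$$

We call the objective of (2) the *value* of $\mathbf d$. For $z\ge0$, let $F(z)$ be the least cost of an attack with value at most $z$. Thus $z^*\le z$ if and only if $F(z)\le W$.

For one class, $F(z)$ is the weight of a minimum cut. With several classes, combining their individual minimum cuts may be wasteful.

**Example 1.** Take arcs $(s,v)$, $(v,t_1)$, and $(v,t_2)$, all of capacity 10, with unit costs 3, 2, and 2. Let $r_1=1$, $r_2=2$, and $z=1$. Each destination alone is best attacked on its own arc, at costs 18 and 16. Lowering the shared arc to capacity 1 handles both at cost 27.

## 4. Problem properties

We first identify the object that takes the place of a cut.

**Definition 1.** A *labeling* is a map $\pi:V\to\{1,\dots,k+1\}$ with $\pi(s)=k+1$ and $\pi(t)\le j$ for all $t\in T_j$. An arc $(u,v)$ is *descending* if $\pi(v)<\pi(u)$.

Considering the first node of a path whose label is at most $j$ gives the following property.

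**Property 1.** *Every path from $s$ to $T_j$ contains a descending arc $(u,v)$ with $\pi(v)\le j$.*

For fixed $z$, define $h_e(j)=w_e\max\{0,c_e-zr_j\}$ for $j\le k$, and $h_e(k+1)=0$. Let $g_e(j)=h_e(j)-h_e(j+1)\ge0$. The *cost* of a labeling is

$$
\sum_{e=(u,v)\text{ descending}}h_e(\pi(v))=\sum_{e=(u,v)}\ \sum_{j=1}^k g_e(j)\,\mathbf 1\big[\pi(v)<\pi(u),\ \pi(v)\le j\big]. \tag{3}
$$

**Lemma 1.** *The least cost of a labeling equals $F(z)$.*

**Proof.** Given $\pi$, set $d_e=\max\{0,c_e-zr_{\pi(v)}\}$ on each descending arc $e=(u,v)$, and $d_e=0$ elsewhere. This attack has cost (3), and its value is at most $z$ by Property 1.

Conversely, let $\mathbf d$ have value at most $z$. Let $\pi(v)$ be the least $j$ with $\kappa_{\mathbf d}(v)\le zr_j$, or $k+1$ if there is none. This is a labeling. If $e=(u,v)$ is descending and $j=\pi(v)$, then

$$
\kappa_{\mathbf d}(u)>zr_j\ge\kappa_{\mathbf d}(v)\ge\min\{\kappa_{\mathbf d}(u),c_e-d_e\}.
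$$

Hence $c_e-d_e\le zr_j$, so $w_ed_e\ge h_e(j)$. □

Our lower bounds are easier to describe without numerical capacities.

**Definition 2.** A *graded network* $D$ has an origin $s$, destination classes $T_j=\{t_j\}$, and a level $\tau_e\in\{1,\dots,k\}$ on each arc. Each arc is *hard* or *soft*. A soft arc has level $k$ and a weight $b_e>0$.

A labeling *cuts* $e=(u,v)$ if $\pi(v)<\pi(u)$ and $\pi(v)\le\tau_e$. It is *admissible* if it cuts no hard arc, and its *weight* is then the total weight of the arcs it cuts. Let $\operatorname{opt}(D)$ be the least weight of an admissible labeling.

A *$j$-path* is an $st_j$-path whose arcs all have level at least $j$. By Property 1, every labeling cuts an arc of every $j$-path. A *link* of weight $b$ is a pair of opposite soft arcs of weight $b$. It contributes $b$ if its ends have different labels, and 0 otherwise.

**Lemma 2.** *Let $D$ be a graded network with integer weights that has an admissible labeling. Let $\Gamma\ge1$, $B=\Gamma+1$, and $C>B^{k+1}$ be integers. Set $r_j=B^j$ and*

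$$
(c_e,w_e)=\begin{cases}(C,\ b_e)&\text{if $e$ is soft},\\ \big(B^{\tau_e+1},\ 1+C\sum_{e'\text{ soft}}b_{e'}\big)&\text{if $e$ is hard}.\end{cases}
$$

*Then, for all $z\in[1,\Gamma]$,*

$$
(C-B^{k+1})\operatorname{opt}(D)\le F(z)\le C\operatorname{opt}(D).
$$

**Proof.** Let $e$ be hard. If $j>\tau_e$, then $zr_j\ge c_e$ and $h_e(j)=0$. If $j\le\tau_e$, then $c_e-zr_j\ge B^{\tau_e}(B-\Gamma)\ge1$, so $h_e(j)\ge w_e>C\operatorname{opt}(D)$. If $e$ is soft and $j\le k$, then $(C-B^{k+1})b_e\le h_e(j)\le Cb_e$. The claim follows from Lemma 1. □

**Theorem 1.** *For every integer $\Gamma\ge1$, it is NP-hard to distinguish $z^*\le1$ from $z^*>\Gamma$, even on symmetric networks with two destinations.*

**Proof.** It is NP-hard to decide whether three terminals of an undirected graph can be pairwise separated by deleting at most $Y\ge1$ edges (Dahlhaus, Johnson, Papadimitriou, Seymour, & Yannakakis, 1994). Name the terminals $s,t_1,t_2$. Replace each edge by a link of weight 1, and add hard arcs $(s,t_2)$ and $(t_2,s)$ of level 1.

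The admissible labelings are those with $\pi(t_1)=1$, $\pi(t_2)=2$, and $\pi(s)=3$. Hence $\operatorname{opt}(D)$ is the minimum size of a three-terminal cut. Apply Lemma 2 with $C>B^3(Y+1)$ and set $W=CY$. If $\operatorname{opt}(D)\le Y$, then $F(1)\le W$. Otherwise, $F(\Gamma)\ge(C-B^3)(Y+1)>W$. □

**Remark 1.** More generally, adding hard arcs $(s,t_j)$ of level $j-1$ for $j\ge2$ forces $\pi(t_j)=j$. If all other arcs are soft, then $\operatorname{opt}(D)$ is the weight of a minimum linear cut with $k+1$ terminals.

## 5. Polynomial-time approximation algorithms

### 5.1. Directed networks

Let $a_v(j)$ represent $\mathbf 1[\pi(v)\le j]$, and let $x_e(j)$ represent the indicator in (3). This gives the relaxation

$$
\begin{aligned}
\mathrm{LP}(z)=\min\ &\sum_{e\in A}\sum_{j=1}^k g_e(j)x_e(j)\\
\text{s.t. }&x_e(j)\ge a_v(i)-a_u(i)&& e=(u,v)\in A,\ 1\le i\le j\le k,\\
&a_s(j)=0,\quad a_t(j)=1&& 1\le j\le k,\ t\in T_j,\\
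&\mathbf 0\le\mathbf a\le\mathbf 1,\quad\mathbf x\ge\mathbf 0.
\end{aligned} \tag{4}
$$

By Lemma 1, $\mathrm{LP}(z)\le F(z)$. To round a solution, draw independent thresholds $\theta_1,\dots,\theta_k\in(0,1]$ with distribution functions

$$
\Phi_i(y)=\frac{e^{\rho_{k-i}y}-1}{e^{\rho_{k-i}}-1}\quad(i<k),\qquad\Phi_k(y)=y.
$$

Let $\pi(v)$ be the least $i$ with $a_v(i)\ge\theta_i$, or $k+1$ if there is none. The result is always a labeling.

**Lemma 3.** *The expected cost of $\pi$ is at most $\rho_k$ times the objective value of $(\mathbf a,\mathbf x)$.*

**Proof.** Put $\rho_0=0$. Each $\Phi_i$ is convex, and (1) gives

$$
\Phi_i'(y)=\rho_{k-i+1}-\rho_{k-i}\big(1-\Phi_i(y)\big).
$$

Fix $e=(u,v)$ and $j$. Let $P_i=\Pr[\pi(v)>i]$, so that $P_0=1$ and $P_i=P_{i-1}(1-\Phi_i(a_v(i)))$. The event $\pi(v)=i<\pi(u)$ requires both $\pi(v)>i-1$ and $a_u(i)<\theta_i\le a_v(i)$. These two events are independent. For $i\le j$, convexity therefore gives

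$$
\Pr[\pi(v)=i<\pi(u)]\le P_{i-1}\,\Phi_i'(a_v(i))\,x_e(j)=\big(\rho_{k-i+1}P_{i-1}-\rho_{k-i}P_i\big)\,x_e(j).
$$

The sum over $i\le j$ telescopes to at most $\rho_kx_e(j)$. Substituting in (3) completes the proof. □

**Algorithm 1.** The input is an instance of (2) and a rational $\varepsilon>0$.

*Phase I (search).*

1. Set $z_L=0$, $z_U=\max_ec_e$, and $\eta=\varepsilon W/(r_k\sum_ew_e)$.
2. While $z_U-z_L>\eta$, let $z=(z_L+z_U)/2$. Set $z_U=z$ if $\mathrm{LP}(z)\le W$, and $z_L=z$ otherwise.

*Phase II (rounding).*

3. Round an optimal solution of the relaxation at $z_U$, and form the attack $\mathbf d$ of Lemma 1.
4. Return the attack with entries $\min\{c_e,d_e+\eta r_k\}$.

We count the sampling of a threshold as one step. Since every outcome gives a labeling, sampling to polynomially many bits affects only the expected cost, by an amount that can be absorbed in $\varepsilon$.

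**Theorem 2.** *Algorithm 1 runs in polynomial time. It always returns an attack of value at most $z^*$, and its expected cost is at most $(\rho_k+\varepsilon)W$. Moreover, $\rho_k\le\ln k+\ln\ln k+O(1)$ for $k\ge2$.*

**Proof.** Phase I solves polynomially many linear programs. It maintains $\mathrm{LP}(z_U)\le W$, which holds initially because all costs $h_e(j)$ vanish. It also maintains $z_L\le z^*$, because $\mathrm{LP}(z)>W$ implies $F(z)>W$.

The attack in Line 3 has value at most $z_U$ and expected cost at most $\rho_kW$. Line 4 adds at most $\varepsilon W$ to the cost. Afterwards, every path to $T_j$ has capacity at most $\max\{0,z_Ur_j-\eta r_k\}\le z_Lr_j\le z^*r_j$.

Finally, the increment $\rho_{i+1}-\rho_i=\rho_i/(e^{\rho_i}-1)$ is at most 1 and decreases as $\rho_i$ grows. Let $\Lambda=\ln(1+k\ln k)$. Once $\rho_i\ge\Lambda$, each increment is at most $\Lambda/(k\ln k)$. Hence $\rho_k\le\Lambda+1+\Lambda/\ln k$. □

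### 5.2. Symmetric networks

Treat each opposite pair as an edge $e=\{u,v\}$. Its contribution to (3) is

$$
\sum_{j=1}^k g_e(j)\,\mathbf 1\big[\min\{\pi(u),j+1\}\ne\min\{\pi(v),j+1\}\big].
$$

Let $y_v(i)$ represent $\mathbf 1[\pi(v)>i]$, and write $\Delta_e=y_u-y_v$. We minimize $\sum_e\sum_jg_e(j)x_e(j)$, where $e$ now ranges over edges, subject to

$$
\begin{aligned}
&1=y_v(0)\ge y_v(1)\ge\dots\ge y_v(k)\ge0,\qquad y_s(k)=1,\qquad y_t(j)=0\ \ (t\in T_j),\\
&2x_e(j)\ge|\Delta_e(j)|+\sum_{i=1}^j|\Delta_e(i)-\Delta_e(i-1)|.
\end{aligned} \tag{5}
$$

For a labeling, the last right-hand side is twice the indicator above. Thus (5) is a relaxation, and it can be written as a linear program of polynomial size.

To round it, draw independent $U_1,\dots,U_k\in(0,1]$ with $\Pr[U_i\le\sigma]=\sigma^2$. Let $\pi(v)$ be the least $i$ with $y_v(i)<U_i\,y_v(i-1)$, or $k+1$ if there is none. The origin receives label $k+1$, and a node's label never exceeds an index at which $y_v$ vanishes. Hence $\pi$ is a labeling.

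**Theorem 3.** *On symmetric networks, Algorithm 1 with relaxation (5) and this rounding runs in polynomial time. It returns an attack of value at most $z^*$ and expected cost at most $(4+\varepsilon)W$.*

**Proof.** Fix $e=\{u,v\}$ and $j$, and write $\Delta=\Delta_e$. For a nonincreasing nonnegative sequence $y$ with $y(0)=1$, let $\pi_j(y)$ be the minimum of its rounded label and $j+1$. By the proof of Theorem 2, it suffices to show that

$$
\Pr[\pi_j(y_u)\ne\pi_j(y_v)]\le4x_e(j). \tag{6}
$$

Suppose first that $y_u$ and $y_v$ are positive. For a positive sequence $y$, let $\sigma_i(y)=y(i)/y(i-1)$. Its label exceeds $i$ with probability $y(i)^2$. Considering the first index at which the decisions for two sequences differ, we obtain

$$
\Pr[\pi_j(y)\ne\pi_j(y')]\le\sum_{i=1}^jy(i-1)^2\,\big|\sigma_i(y)^2-\sigma_i(y')^2\big|.
$$

Apply this bound to consecutive points of a partition of the segment $y^\xi=y_v+\xi\Delta$, $0\le\xi\le1$. Add the bounds and let the mesh tend to zero. Since

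$$
\frac{d}{d\xi}\sigma_i(y^\xi)=\frac{\Delta(i)-\sigma_i(y^\xi)\Delta(i-1)}{y^\xi(i-1)},
$$

the probability in (6) is at most $\int_0^1\|\Delta\|_{y^\xi}\,d\xi$, where

$$
\|\Delta\|_y=\sum_{i=1}^j2y(i)\,\big|\Delta(i)-\sigma_i(y)\Delta(i-1)\big|.
$$

This expression is a seminorm in $\Delta$. Split the positive and negative level sets of $\Delta$ on $\{1,\dots,j\}$ into maximal intervals. This writes $\Delta$ as a nonnegative combination of signed interval indicators. The coefficients sum to half the last right-hand side of (5), and so to at most $x_e(j)$.

For an interval $[l,m]\subseteq\{1,\dots,j\}$, the inequality $y(i)(1-\sigma_i(y))\le y(i-1)-y(i)$ gives

$$
\|\mathbf 1_{[l,m]}\|_y\le2y(l)+2\sum_{i=l+1}^m\big(y(i-1)-y(i)\big)+2y(m)=4y(l)\le4.
$$

This proves (6) for positive sequences.

In general, replace each sequence $y$ by $(1-\delta)y+\delta$ and let $\delta\downarrow0$. The ratios $\sigma_i$ converge up to and including the first zero of $y$. The labels therefore converge almost surely, and (6) passes to the limit. □

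## 6. A family of networks with logarithmic gap

We arrange soft arcs along a line and allow a path to skip a limited number of them at a time. The limits ensure that a run of $m$ consecutive cut arcs stops at most $m$ destinations, so at least $k$ arcs must be cut. At the same time, each $j$-path must use about a $(\ln k)/k$ fraction of all soft arcs, which makes a uniform fractional attack cheap.

The line is divided into blocks whose lengths are nearly proportional to

$$
\mu_i=\int_0^1\binom{x+i-1}{i}\,dx>0,\qquad i\ge0.
$$

These are the classical Adams–Bashforth coefficients $1,\frac12,\frac5{12},\frac38,\dots$. We include a proof of the identities that we need.

**Lemma 4.** *For all $n,k\ge1$,*

$$
\sum_{i=0}^{n-1}\frac{\mu_i}{n-i}=1,\qquad\sum_{i=0}^{k-1}\mu_i=\frac k{\gamma_k},\qquad\gamma_k>\ln k-1.
$$

**Proof.** For $0<\xi<1$,

$$
\sum_{i\ge0}\mu_i\xi^i=\int_0^1(1-\xi)^{-x}\,dx=\frac{\xi}{(1-\xi)(-\ln(1-\xi))}.
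$$

Multiplying by $-\ln(1-\xi)=\sum_{l\ge1}\xi^l/l$ and comparing coefficients gives the first identity. For the second, put $y=1-x$ and integrate

$$
\sum_{i=0}^{k-1}\binom{x+i-1}{i}=\binom{x+k-1}{k-1}=k\prod_{i=2}^k\Big(1-\frac yi\Big).
$$

The inequality is clear for $k=1$. For $k\ge2$, let $S=\sum_{i=2}^k1/i>\ln k-1$. Then $1/\gamma_k\le\int_0^1e^{-Sy}\,dy<1/S$. □

**Definition 3.** Fix integers $k\ge2$ and $L\ge1$. Divide positions $0,1,\dots,N$ into consecutive blocks $I_k,I_{k-1},\dots,I_1$, in this order, where $N$ is determined by

$$
|I_q|=\lceil(L+1)\mu_{k-q}\rceil+k.
$$

Let $q(p)$ be the index of the block containing $p$, and let $N_j$ be the last position of $I_j$. The graded network $D_{k,L}$ has origin $s=v_0$, nodes $u_p,v_p$ for $1\le p\le N$, and destinations $t_1,\dots,t_k$. It has the following arcs.

- For $1\le p\le N$, a soft arc $(u_p,v_p)$ of weight 1.
- For $0\le p<p'\le N$, a hard arc $(v_p,u_{p'})$ of level $q(p)-(p'-p-1)$, whenever this number is positive.
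- For each $j$ and $0\le p\le N_j$, a hard arc $(v_p,t_j)$ of level $j$, whenever $N_j-p\le q(p)-j$.

The network is acyclic. By Lemma 4, for fixed $k$,

$$
kL/N\to\gamma_k\qquad\text{as }L\to\infty. \tag{7}
$$

The $j$-paths correspond exactly to the sequences $0=p_0<p_1<\dots<p_m\le N_j$ that satisfy

$$
p_{i+1}-p_i-1\le q(p_i)-j\qquad(0\le i\le m), \tag{8}
$$

where $p_{m+1}=N_j+1$. Such a path uses the $m$ soft arcs at positions $p_1,\dots,p_m$.

**Example 2.** For $k=2$, the blocks $I_2$ and $I_1$ have about $L$ and $L/2$ positions. A 2-path visits all of $I_2$. A 1-path may skip every second position of $I_2$, but it cannot skip once it has entered $I_1$. Both kinds of path use at least $L$ soft arcs, and no single soft arc meets all of them. Spreading $1/L$ over every soft arc costs about $3/2$, whereas an integral solution costs at least 2.

**Lemma 5.** *Every $j$-path of $D_{k,L}$ contains at least $L$ soft arcs.*

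**Proof.** The intervals $[p_i,p_{i+1})$ partition $\{0,\dots,N_j\}$. By (8), an interval starting in $I_q$ contains at most $q-j+1\le k$ positions. At most one interval that starts before $I_q$ meets $I_q$. For $q\ge j$, at least $(|I_q|-k)/(q-j+1)$ intervals must therefore start in $I_q$. Lemma 4 with $n=k-j+1$ gives

$$
m+1\ge(L+1)\sum_{q=j}^k\frac{\mu_{k-q}}{q-j+1}=L+1.\qquad\square
$$

**Lemma 6.** *Every admissible labeling of $D_{k,L}$ cuts at least $k$ soft arcs.*

**Proof.** Let $Z\subseteq\{1,\dots,N\}$ be the positions of the cut soft arcs. For $p\in\{0,\dots,N\}\setminus Z$, let $\operatorname{run}(p)$ be the number of consecutive positions of $Z$ immediately following $p$. Since $0\notin Z$, these numbers sum to $|Z|$.

Fix $j$, and list $\{0,\dots,N_j\}\setminus Z$ in increasing order. This sequence must violate (8), since otherwise some $j$-path would contain no cut arc. Hence one of its positions $p$ satisfies $\operatorname{run}(p)>q(p)-j$. As $p\le N_j$, we obtain

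$$
q(p)-\operatorname{run}(p)<j\le q(p).
$$

A given $p$ satisfies these inequalities for at most $\operatorname{run}(p)$ values of $j$. All $k$ values must be accounted for, so $|Z|\ge k$. □

Let $\operatorname{dist}_j(v)$ be the least number of soft arcs on an $sv$-path whose arcs have level at least $j$. It is infinite if there is no such path. Lemma 5 gives $\operatorname{dist}_j(t_j)\ge L$, and

$$
\operatorname{dist}_j(v)\le\operatorname{dist}_j(u)+\mathbf 1[e\text{ is soft}]\qquad\text{for }e=(u,v),\ j\le\tau_e. \tag{9}
$$

For $i\in\{1,\dots,L\}$, set $\lambda_{t_j}(i)=j$. For every other node $v$, let $\lambda_v(i)$ be the least $j$ with $\operatorname{dist}_j(v)\ge i$, or $k+1$ if there is none.

**Lemma 7.** *For each $i$, the map $v\mapsto\lambda_v(i)$ is an admissible labeling. If $(u,v)$ is soft and $i<L$, then $\lambda_u(i)\le\lambda_v(i+1)$.*

**Proof.** We have $\lambda_s(i)=k+1$, so the map is a labeling. For every node, including the destinations, $\lambda_v(i)=j\le k$ implies $\operatorname{dist}_j(v)\ge i$. Note also that no arc leaves a destination.

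If $e=(u,v)$ is hard and $\lambda_v(i)=j\le\tau_e$, then (9) gives $\operatorname{dist}_j(u)\ge i$. Thus $\lambda_u(i)\le j$, and $e$ is not cut. If $e$ is soft and $\lambda_v(i+1)=j\le k$, then (9) again gives $\operatorname{dist}_j(u)\ge i$, so $\lambda_u(i)\le j$. The case $\lambda_v(i+1)=k+1$ is trivial. □

**Theorem 4.** *For every $k\ge2$ and $1\le\beta<\gamma_k$, there is an acyclic instance with $k$ destinations such that $F(1)>\beta\,\mathrm{LP}(1)$ in relaxation (4).*

**Proof.** Apply Lemma 2 to $D_{k,L}$ with $\Gamma=1$. By Lemmas 6 and 7, $F(1)\ge(C-2^{k+1})k$.

Set $a_v(j)=\min\{1,\operatorname{dist}_j(v)/L\}$. On soft arcs, set $x_e(j)=1/L$. On hard arcs, set $x_e(j)=0$ for $j\le\tau_e$ and $x_e(j)=1$ otherwise. This solution is feasible by (9) and Lemma 5. Hard arcs contribute nothing, since $g_e(j)=0$ for $j>\tau_e$. Each soft arc contributes $h_e(1)/L\le C/L$. Hence $\mathrm{LP}(1)\le CN/L$, and (7) gives the result for large $L$ and $C$. □

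By Theorem 4 and Lemma 3, the worst-case integrality gap of (4) lies in $[\gamma_k,\rho_k]$. It is therefore $(1+o(1))\ln k$, with no complexity assumption.

## 7. A reduction from Unique Games

We now show that, under UGC, the limit $\gamma_k$ applies to all efficient algorithms.

A *unique game* consists of a graph $(\Omega,E)$ without isolated vertices, an alphabet $[R]=\{1,\dots,R\}$, and a permutation $\phi_{\omega\omega'}$ of $[R]$ for each edge $(\omega,\omega')$. An assignment $\alpha:\Omega\to[R]$ *satisfies* the edge if $\phi_{\omega\omega'}(\alpha(\omega))=\alpha(\omega')$.

**Unique Games Conjecture** (Khot, 2002). *For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games in which some assignment satisfies at least a $1-\zeta$ fraction of the edges from games in which none satisfies more than a $\zeta$ fraction.*

For a function $f$ on $\{0,1\}^M$, let $\operatorname{Inf}(f)=\sum_{i=1}^M\Pr_x[f(x)\ne f(x^{\oplus i})]$. Here $x$ is uniform and $x^{\oplus i}$ is $x$ with bit $i$ flipped.

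**Friedgut's theorem** (Friedgut, 1998). *For all $K,\delta>0$ there is a number $J(K,\delta)$, independent of $M$, with the following property. Every $f:\{0,1\}^M\to\{0,1\}$ with $\operatorname{Inf}(f)\le K$ agrees, on at least a $1-\delta$ fraction of inputs, with a Boolean function of at most $J(K,\delta)$ bits.*

**Theorem 5.** *Assume UGC. Fix integers $k\ge2$ and $\Gamma\ge1$, and a number $1\le\beta<\gamma_k$. For directed instances of (2) with $k$ destinations, it is NP-hard to distinguish between the following cases.*

1. *Some attack of cost at most $W$ has value at most 1.*
2. *Every attack of cost at most $\beta W$ has value greater than $\Gamma$.*

**Proof.** *Parameters.* By (7), choose $L=2^\ell\ge2$ with $kL/N>\beta$, and let $D=D_{k,L}$. Call its $n=2N$ nodes other than $s,t_1,\dots,t_k$ *inner*. Choose a rational $\delta>0$ so small that

$$
Y=\frac NL+n(\ell+1)\delta\qquad\text{and}\qquad Y'=k\big(1-n(k+6)\delta\big)
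$$

satisfy $Y'>\beta Y$. Let

$$
J=1+(k+1)\,J\Big(\frac k{\delta^2},\frac\delta{k+1}\Big),\qquad\zeta=\min\Big\{\delta^2,\frac\delta{J^2}\Big\},
$$

and take a unique game with the alphabet size $R$ that UGC provides for $\zeta$. All these parameters are constants.

*Construction.* Let $\nu$ be the distribution of a uniformly random end of a uniformly random edge of the game. Let $X=[L]^R$, identified with $\{0,1\}^{\ell R}$ by encoding each coordinate in $\ell$ bits. For $x\in X$, let $x+\mathbf 1$ be obtained by increasing every coordinate by one, cyclically. For an edge $(\omega,\omega')$, define $x'$ by $x'_{\phi_{\omega\omega'}(i)}=x_i$.

The graded network $D'$ has a node $(\omega,v,x)$ for each $\omega\in\Omega$, inner node $v$, and $x\in X$. It keeps the origin and destinations of $D$, and for these nodes $(\omega,v,x)$ means $v$ itself. Its arcs are as follows.

- Each hard arc $(u,v)$ gives hard arcs $(\omega,u,x)\to(\omega,v,x)$ of the same level.
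- Each soft arc $(u,v)$ gives soft arcs $(\omega,u,x)\to(\omega,v,x+\mathbf 1)$ of weight $\nu(\omega)/|X|$.
- For inner $v$, each unordered pair $x,\bar x$ differing in one bit gives a link of weight $2\delta\nu(\omega)/|X|$ between $(\omega,v,x)$ and $(\omega,v,\bar x)$.
- For inner $v$, each edge $(\omega,\omega')$ and each $x$ give a link of weight $1/(\delta|E||X|)$ between $(\omega,v,x)$ and $(\omega',v,x')$.

The size of $D'$ is polynomial. Write $f_{\omega,v}(x)$ for the label of $(\omega,v,x)$. The weight of an admissible labeling $f$ is

$$
\begin{aligned}
&\sum_{(u,v)\text{ soft in }D}\ \Pr_{\omega\sim\nu,\,x}\big[f_{\omega,v}(x+\mathbf 1)<f_{\omega,u}(x)\big]\\
&\quad+\sum_{v\text{ inner}}\Big(\delta\,\mathbb E_{\omega\sim\nu}\operatorname{Inf}(f_{\omega,v})+\frac1\delta\Pr_{(\omega,\omega'),\,x}\big[f_{\omega,v}(x)\ne f_{\omega',v}(x')\big]\Big).
\end{aligned} \tag{10}
$$

*Games with a good assignment.* For any assignment $\alpha$, set $f_{\omega,v}(x)=\lambda_v(x_{\alpha(\omega)})$. By Lemma 7 this labeling is admissible, so $D'$ always has an admissible labeling.

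The same lemma shows that a copy of a soft arc of $D$ can be cut only if $x_{\alpha(\omega)}=L$, which has probability $1/L$. Each $f_{\omega,v}$ depends on at most $\ell$ bits. On a satisfied edge, $f_{\omega,v}(x)=f_{\omega',v}(x')$. Thus, if $\alpha$ satisfies at least a $1-\zeta$ fraction of the edges,

$$
\operatorname{opt}(D')\le N/L+n(\delta\ell+\zeta/\delta)\le Y.
$$

*Games without a good assignment.* Suppose that no assignment satisfies more than a $\zeta$ fraction of the edges. We prove that $\operatorname{opt}(D')\ge Y'$. Since $Y'\le k$, it suffices to consider an admissible labeling $f$ of weight at most $k$.

Let $\pi_\omega(v)$ be a most frequent value of $f_{\omega,v}$, and let $\eta_{\omega,v}=\Pr_x[f_{\omega,v}(x)\ne\pi_\omega(v)]$. We claim that

$$
\mathbb E_{\omega\sim\nu}\,\eta_{\omega,v}\le(k+6)\delta\qquad\text{for every inner }v. \tag{11}
$$

Fix $v$ and omit it from the notation. By (10),

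$$
\mathbb E_\omega\operatorname{Inf}(f_\omega)\le k/\delta,\qquad\Pr_{(\omega,\omega'),\,x}[f_\omega(x)\ne f_{\omega'}(x')]\le k\delta. \tag{12}
$$

Call $\omega$ *good* if $\operatorname{Inf}(f_\omega)\le k/\delta^2$. By Markov's inequality, the other vertices have $\nu$-measure at most $\delta$. Hence at most a $2\delta$ fraction of the edges have an end that is not good.

For good $\omega$, each of the $k+1$ indicators $\mathbf 1[f_\omega=j]$ has total influence at most $k/\delta^2$. Apply Friedgut's theorem to each, with error $\delta/(k+1)$. It follows that $f_\omega$ agrees, except on at most a $\delta$ fraction of $X$, with a function $\tilde f_\omega$ that depends only on a nonempty set $S_\omega\subseteq[R]$ of at most $J$ coordinates.

Call an edge *matched* if both ends are good and $\phi_{\omega\omega'}(S_\omega)\cap S_{\omega'}\ne\emptyset$. Choosing $\alpha(\omega)$ uniformly and independently from $S_\omega$ at good vertices satisfies each matched edge with probability at least $1/J^2$. The fraction of matched edges is therefore at most $J^2\zeta\le\delta$.

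On an unmatched edge with two good ends, $\tilde f_\omega(x)$ and $\tilde f_{\omega'}(x')$ depend on disjoint coordinates of $x$, so they are independent. Two independent variables agree with probability at most the largest point probability of either one. Here that bound is at most $1-\max\{\eta_\omega,\eta_{\omega'}\}+\delta$. Returning from $\tilde f$ to $f$ loses at most $2\delta$, so

$$
\Pr_x[f_\omega(x)\ne f_{\omega'}(x')]\ge\tfrac12(\eta_\omega+\eta_{\omega'})-3\delta.
$$

This inequality holds for all but at most a $3\delta$ fraction of the edges. Averaging over edges and using (12) gives $\mathbb E_\omega\eta_\omega\le k\delta+3\delta+3\delta$, which is (11).

Now put $\bar\eta_\omega=\sum_{v\text{ inner}}\eta_{\omega,v}$. The map $\pi_\omega$ is a labeling of $D$. If it cuts an arc, then $f$ cuts at least a $1-\bar\eta_\omega$ fraction of that arc's copies at $\omega$, because both $x$ and $x+\mathbf 1$ are uniform.

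If $\bar\eta_\omega<1$, then $\pi_\omega$ is therefore admissible, and it cuts at least $k$ soft arcs by Lemma 6. Conditional on $\omega$, the first sum in (10) is then at least $k(1-\bar\eta_\omega)$. This bound is trivial if $\bar\eta_\omega\ge1$. Taking expectations and using (11), the weight of $f$ is at least $Y'$.

*Capacities and budget.* Multiply all weights, together with $Y$ and $Y'$, by a common denominator. Apply Lemma 2 to $D'$ with $C$ so large that $(C-B^{k+1})Y'>\beta CY$, and set $W=CY$. For games of the first kind, $F(1)\le W$. For games of the second kind, $F(\Gamma)>\beta W$. □

Theorem 5 also covers randomized algorithms with the type of guarantee in Theorem 2. Suppose that such an algorithm always achieved value at most $\Gamma z^*$ at expected cost at most $\beta W$, with $\beta<\gamma_k$. For any fixed $\beta'\in(\beta,\gamma_k)$, Markov's inequality would give cost at most $\beta'W$ with constant probability. Under UGC, this would imply $\mathrm{NP}=\mathrm{RP}$.

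**Remark 2.** The results also describe how budget can be traded against accuracy. Fix an integer $B\ge2$, and suppose that there are arbitrarily many rates, all in an interval $[r,B^kr]$. Round them up to $Br,\dots,B^kr$. Algorithm 1 then achieves value at most $Bz^*$ with expected budget factor $\rho_k+\varepsilon$. The instances of Theorem 5 with $k+1$ destinations and $\Gamma=B-1$ have the same spread of rates. Under UGC, achieving value $(B-1)z^*$ is therefore NP-hard with any constant budget factor below $\gamma_{k+1}$.

## 8. Final remarks

Unless $\mathrm P=\mathrm{NP}$, the polynomial solvability of CMCPIP does not extend from one demand rate to two. Under UGC, the budget factor that restores tractability on directed networks is $(1+o(1))\ln k$. This threshold is asymptotically the same whether one asks for the optimal value or for any constant multiple of it. On symmetric networks the factor stays bounded. The algorithms, the integrality gap, and the hardness for two rates do not rely on UGC, whereas the logarithmic hardness does.

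Our directed bounds differ by at most $\ln\ln k+O(1)$, and we do not know the correct second-order term. We also do not claim that 4 is the best constant for symmetric networks. A further question is whether a constant budget factor suffices on planar directed networks.
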